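\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\copos}[1]{\mathcal{COP}^{#1}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\pE}{\tilde{\mathbb E}}
\DeclareMathOperator\Supp{supp}
\DeclareMathOperator\Rea{Re}
\DeclareMathOperator\Ima{Im}

\begin{document}

\title{On the size of scaling-invariant semi-definite relaxations of the copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copositive cone is invariant under scaling by positive diagonal matrices. Its standard hierarchies of inner relaxations are not, and one remedy is to normalize the diagonal before applying them. We determine the cost of doing without this normalization. Let $s(n,\eps)$ be the least size of a semi-definite representable subset of the $n\times n$ copositive cone which contains all scalings of $A+\eps\one\one^T$ for every copositive $A$ with unit diagonal. We prove that
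\[ \exp\big(c\sqrt{n/\eps}\big)\le s(n,\eps)\le\exp\big(C\sqrt{n/\eps}\,\log^2n\big) \]
for $1/n\le\eps\le\eps_0<1$, where $c>0$ depends only on $\eps_0$ and $C$ is absolute. Without the scalings, size $n^{O(1/\eps)}$ is known to suffice. The lower bound holds for arbitrary semi-definite representations and rests on a reduction to sums of squares with fractional exponents. The upper bound is attained by an explicit cone which is invariant under all scalings and permutations.
\end{abstract}

\section{Introduction}

A real symmetric $n\times n$ matrix $A$ is \emph{copositive} if the form $q_A(x)=x^TAx$ takes no negative values on $\mathbb R_+^n$. Many non-convex and combinatorial problems amount to linear optimization over the cone $\copos n$ of these matrices~\cite{Duer}. For $n\ge5$ this cone has no semi-definite representation~\cite{BKT}. One therefore works with inner relaxations, most often with the cones $\cK_n^{(r)}$ of Parrilo~\cite{Parrilo}.

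Every \emph{scaling} $A\mapsto DAD$, with $D$ diagonal and positive definite, maps $\copos n$ onto itself. The cone $\cK_n^{(0)}$, which consists of the sums of a positive semi-definite and a nonnegative matrix, shares this symmetry. Dickinson, D\"ur, Gijben and Hildebrand~\cite{DDGH} discovered that whatever a higher level adds can be destroyed by a scaling: if all scalings of $A$ lie in one cone $\cK_n^{(r)}$, then $A\in\cK_n^{(0)}$. They proposed to scale to unit diagonal first, and showed that $\cK_5^{(1)}$ is then exact. Hildebrand and Afonin~\cite{HA} used the essential components of extreme matrices of $\copos6$ to prove that this fails for $\cK_6^{(1)}$. For $n\ge7$ it fails even for the union of all levels~\cite{LV}. For $n=5$ the union is the whole cone~\cite{SV}, but the required level depends on the scaling, see also~\cite{SZ}.

In an approximate sense the normalization works in every order. Let $J$ be the all-ones matrix. If $A$ is copositive with unit diagonal and $\eps\ge1/(r+1)$, then $(\sum_jx_j)^rq_{A+\eps J}(x)$ has nonnegative coefficients~\cite{BdK}. Accuracy $\eps$ is thus reached by a linear program of size $n^{O(1/\eps)}$. However, the normalization is not linear, and it cannot be carried out in advance when the diagonal depends on the variables of a copositive program. This leads to the question whether the sensitivity to scalings is a defect of the known hierarchies, or of semi-definite programming as such. How large must a relaxation be which reaches accuracy $\eps$ for all scalings at once?

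In this paper we answer this question up to a logarithmic factor in the exponent. Let $s(n,\eps)$ be the least size of such a relaxation (Definition~\ref{def:size}). For every $\eps_0<1$ we prove that
\begin{equation}\label{main}
c(\eps_0)\sqrt{n/\eps}\ \le\ \log s(n,\eps)\ \le\ C\sqrt{n/\eps}\,\log^2n,\qquad 1/n\le\eps\le\eps_0 .
\end{equation}
Accuracy $\eps=1$ is already reached by the cone of nonnegative matrices. Hence no family of scaling-invariant relaxations of size $\exp(o(\sqrt n))$ has asymptotically better worst-case accuracy than this trivial cone. On the other hand, every fixed accuracy is reached at size $\exp(O(\sqrt n\log^2n))$. We do not close the logarithmic gap, and we do not determine the growth of $s(n,\eps)$ for $\eps<1/n$.

In Section~\ref{sec:reduction} we give a counterpart of the scaling theorem of~\cite{DDGH} for an arbitrary relaxation of size $N$. The matrices which stay in it under all scalings are sums of squares in one set of at most $N^2+1$ monomials with fractional exponents (Theorem~\ref{th:reduction}). From this we derive the lower bound in Section~\ref{sec:lower} (Theorem~\ref{th:lower}). Sections~\ref{sec:complex}--\ref{sec:upper} are devoted to the upper bound (Theorem~\ref{th:upper}).

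Certificates with fractional exponents are not new. They correspond to substituting powers for the variables, as in~\cite{Reznick}. The closest earlier work is that of Bodirsky, Kummer and Thom~\cite{BKT}, from which we take the use of Hahn series. They show that the cone of all nonnegative polynomials with a given support is semi-definite representable exactly if one such substitution makes all its elements sums of squares. They also deduce from moment theory on semigroups~\cite{BCR} that no real linear functional separates a nonnegative polynomial from the sums of squares with rational exponents. Convergence for fixed $n$ is therefore to be expected, and our contribution lies in the bounds on the size.

The passage from a semi-definite representation to a finite-dimensional space of functions follows~\cite{GPT,Scheiderer}. Size bounds for relaxations of combinatorial problems were obtained in~\cite{LRS}, and for symmetric representations in~\cite{FSP}. We assume no symmetry of the representation. The square root in~\eqref{main} has the same origin as the one in the approximate degree of the Boolean OR function~\cite{NS,BCWZ}.

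\subsection{Notations and preliminaries}

We write $\mathcal S^n$ for the symmetric matrices with the trace inner product, $\mathcal S^n_+$ for the positive semi-definite ones, $e_j$ for the unit vectors, and $\one$ for the all-ones vector, so that $J=\one\one^T$. Let $\Delta=\{a\in\mathbb R^n_+\mid\one^Ta=1\}$. For a vector $\xi$, $\Supp\xi$ is the set of indices of its non-zero entries, and $|\xi|$ is the vector of absolute values. Inequalities between vectors are entry-wise. The imaginary unit is $\im$. Throughout, $n\ge2$.

\begin{definition}\label{def:size}
A \emph{relaxation of size $N$} is a subset of $\copos n$ of the form $\pi(L\cap\mathcal S_+^N)$, where $L\subset\mathcal S^N$ is an affine subspace and $\pi:L\to\mathcal S^n$ is an affine map. It is \emph{uniformly $\eps$-accurate} if it contains all scalings of $A+\eps J$ for every $A\in\copos n$ with unit diagonal. The least size of a uniformly $\eps$-accurate relaxation is denoted by $s(n,\eps)$.
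\end{definition}

Systems of matrix inequalities are covered by taking $L$ block-diagonal. A relaxation of size 1 lies on a line, and hence $s(n,\eps)\ge2$.

For a finite set $E\subset\mathbb Q^n$, let $\Sigma(E)$ be the cone of functions
\begin{equation}\label{gram}
\sum_{a,b\in E}G_{ab}\,x^{a+b},\qquad G\succeq0,
\end{equation}
on the open orthant. These are the sums of squares of linear combinations of the monomials $x^a$, $a\in E$. Put $\cK(E)=\{A\in\mathcal S^n\mid q_A\in\Sigma(E)\}$.

\begin{lemma}\label{lem:basic}
The function \eqref{gram} vanishes identically only if $G=0$, and $\Sigma(E)$ is closed. The cone $\cK(E)$ is a scaling-invariant relaxation of size $|E|$, and $\cK(E)=\cK(E\cap\Delta)$.
\end{lemma}

\begin{proof}
The first claim follows from the linear independence of the monomials. It implies the second, because a linear map whose kernel meets a closed cone only at the origin sends it to a closed cone. The symmetric matrices $G$ for which the sum in \eqref{gram} is a quadratic form make up a linear subspace, which gives the representation of $\cK(E)$. The substitution $x\mapsto Dx$ multiplies each monomial by a constant, which gives the invariance.

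Finally, let $q_A=\sum_lg_l^2$, and let $a$ be a vertex of the convex hull of all exponents occurring in the $g_l$. Then $x^{2a}$ has a positive coefficient in $q_A$, so $a\in\Delta$. Hence all these exponents lie in $\Delta$.
\end{proof}

Let $P$ be a multilinear polynomial, and let $b_j\in\{0,1\}$ be independent random variables with means $u_j$. For an index set $R$ put $\partial_R=\prod_{j\in R}\partial_j$. The terms of the Taylor expansion of $P(b)$ at $u$ are mutually orthogonal, so that
\begin{equation}\label{bernoulli}
\mathbb E\,P(b)^2=\sum_R\big(\partial_RP(u)\big)^2\prod_{j\in R}u_j(1-u_j).
\end{equation}

\section{Reduction to sums of squares with fractional exponents}\label{sec:reduction}

In this section we show that the cones $\cK(E)$ are as good as arbitrary relaxations, as far as whole orbits under scaling are concerned.

Fix $\omega\in\mathbb R^n$ with entries linearly independent over $\mathbb Q$, and order $\mathbb Q^n$ by the value of $\omega^Ta$. Let $\mathbb F$ be the field of Hahn series $\sum_{a\in\mathbb Q^n}c_at^a$ with real coefficients and well-ordered support. This field is real closed, and the entries of $t=(t^{e_1},\dots,t^{e_n})$ are positive (see, e.g., \cite[Section 2]{BKT}).

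\begin{lemma}\label{lem:space}
For every relaxation $\mathcal C$ of size $N$ there is a real subspace $V\subset\mathbb F$ of dimension at most $N^2+1$ such that $q_A(t)$ is a sum of squares of elements of $V$ for all $A\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathcal C=\pi(L\cap\mathcal S^N_+)$ be non-empty. After passing to a face of $\mathcal S_+^N$ we may assume that $L$ contains a positive definite matrix. For $x\in\mathbb R^n_+$ the affine function $Y\mapsto q_{\pi(Y)}(x)$ is nonnegative on $L\cap\mathcal S_+^N$. By strong duality there are an $N\times N$ matrix $B$ and a scalar $\beta$ such that
\[ q_{\pi(Y)}(x)=\langle Y,BB^T\rangle+\beta^2\qquad\forall\ Y\in L. \]
By Tarski's transfer principle the same statement holds over $\mathbb F$. Apply it to $x=t$, and let $V$ be the real span of $\beta$ and the entries of $B$. For real $Y\succeq0$ the right-hand side is the sum of the squares of $\beta$ and of the entries of $Y^{1/2}B$.
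\end{proof}

\begin{theorem}\label{th:reduction}
For every relaxation $\mathcal C$ of size $N$ there is a set $E\subset\Delta\cap\mathbb Q^n$ with $|E|\le N^2+1$ such that every matrix whose scalings all lie in $\mathcal C$ belongs to $\cK(E)$.
\end{theorem}

\begin{proof}
By Gaussian elimination the space $V$ of Lemma~\ref{lem:space} has a basis $(p_a)_{a\in E}$, $E\subset\mathbb Q^n$, in which $p_a$ has lowest term $t^a$. For $\lambda>0$ let $\sigma_\lambda$ be the $\mathbb R$-linear map on $\mathbb F$ which multiplies the coefficient of $t^a$ by $\lambda^{\omega^Ta}$.

Suppose that all scalings of $A$ lie in $\mathcal C$, and let $D$ have the diagonal entries $\lambda^{-\omega_j}$. Then $\sigma_\lambda(q_{DAD}(t))=q_A(t)$. We apply $\sigma_\lambda$ to the representation of $q_{DAD}(t)$ from Lemma~\ref{lem:space} and rescale its Gram matrix. This yields
\[ q_A(t)=\sum_{a,b\in E}G^\lambda_{ab}\cdot\lambda^{-\omega^T(a+b)}\sigma_\lambda(p_ap_b),\qquad G^\lambda\succeq0. \]
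As $\lambda\to0$, the series $\lambda^{-\omega^T(a+b)}\sigma_\lambda(p_ap_b)$ converges coefficient-wise to $t^{a+b}$.

If $\|G^\lambda\|\to\infty$ along a sequence $\lambda\to0$, then a limit point $G$ of $G^\lambda/\|G^\lambda\|$ satisfies $\sum G_{ab}t^{a+b}=0$, contrary to Lemma~\ref{lem:basic}. Hence $G^\lambda$ has a limit point $G\succeq0$, and $q_A(t)=\sum G_{ab}t^{a+b}$. Thus $A\in\cK(E)=\cK(E\cap\Delta)$.
\end{proof}

{\bf Example:} The error term $\eps J$ cannot be dropped, even for a single orbit. Let $A$ be a matrix with unit diagonal in the essential component 13.2 of \cite[Table 1]{HA}, with $A_{14},A_{25},A_{36}\ne\pm1$. We claim that every relaxation misses some scaling of $A$.

Otherwise $q_A=\sum_lg_l^2$ with exponents in $\Delta$. According to its extended minimal zero support set, $A$ has zeros $u,u'$ with supports $\{1,2,3\}$, $\{2,3,4\}$ such that the first four entries of $Au$ and $Au'$ vanish. Hence $g_l(u+zu')=0$ for $z>0$. The entries $2,3,4$ of $u+zu'$ vanish at three distinct values of $z$, because the principal submatrix of $A$ on $\{1,4\}$ is non-singular. Analytic continuation around these values multiplies a monomial $(u+zu')^a$ with $\Supp a\subset\{1,2,3,4\}$ by $e^{2\pi\im a_j}$, $j=2,3,4$, respectively. Unless $a$ is a unit vector, no other such exponent in $\Delta$ has the same three multipliers, and so $x^a$ cannot occur in $g_l$.

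The sum of the squares of the linear parts of the $g_l$ therefore defines a positive semi-definite matrix which agrees with $A$ on the block $\{1,2,3,4\}$. The same argument applies to the blocks $\{3,4,5,6\}$ and $\{1,2,5,6\}$. The three blocks cover all entries, so $A\succeq0$. But the matrices in this component lie outside $\cK_6^{(0)}$.

\section{Lower bound on the size}\label{sec:lower}

In this section we apply Theorem~\ref{th:reduction} to matrices obtained by repeating the rows and columns of a smaller matrix $B$. A random restriction, as is customary in proof complexity, removes the monomials in many variables. Averaging over the repeated indices then leads to an approximate certificate of low degree for $B$.

Let $B\in\copos m$ have unit diagonal and entries in $[-1,1]$. Let $0<\eps\le1$, $n\ge2m$, and $M=\lfloor n/(2m)\rfloor$. For $y\in\mathbb R^m$ define
\[ \Omega(y)=q_{B+\eps J}(\lambda)+(1+\eps)\sum_{j=1}^m\lambda_j\Big(1-\frac{\lambda_j}M\Big),\qquad\lambda_j=M\sin^2\frac{y_j}{\sqrt M}. \]

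\begin{lemma}\label{lem:lowdegree}
For every $\delta\in(0,1)$ there is $\kappa>0$, depending only on $\delta$, with the following property. If $d\ge2$ is an integer and $\log s(n,\eps)\le\kappa d\sqrt M$, then there is a sum $\Omega'$ of squares of polynomials of degree at most $d$ such that $|\Omega-\Omega'|\le m^2\delta^d$ on $[-7,7]^m$.
\end{lemma}

\begin{proof}
Choose a map $\iota:\{1,\dots,n\}\to\{1,\dots,m\}$ whose fibres have at least $2M$ elements, and put $A_{kl}=B_{\iota(k)\iota(l)}$. Then $A$ is copositive with unit diagonal. By Theorem~\ref{th:reduction} we have $A+\eps J\in\cK(E)$ with $E\subset\Delta$ and $|E|\le s^2+1$, where $s=s(n,\eps)$. The corresponding identity extends by continuity to the closed orthant. Put $w=\lfloor\log_2(s^2+1)\rfloor\le4\log s$.

Select $M$ disjoint pairs in each fibre. Keep one variable from each pair, uniformly and independently at random, and set all other variables to zero. A monomial in more than $w$ variables survives with probability at most $2^{-w-1}<1/|E|$. Hence for some choice no such monomial survives. On binary vectors we have $x^a=\prod_{k\in\Supp a}x_k$. On binary values of the remaining $mM$ variables, $q_{A+\eps J}$ is thus a sum of squares of multilinear polynomials of degree at most $w$.

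Let these variables now be independent and binary, with mean $\lambda_j/M$ in the $j$-th fibre. The expectation of $q_{A+\eps J}$ is $\Omega(y)$. By \eqref{bernoulli} we obtain $\Omega(y)=\|G(y)\|^2$, where the entries of the vector $G$ are real polynomials of degree at most $w$ in $\cos(2y_j/\sqrt M)$ and $\sin(2y_j/\sqrt M)$. Since $\lambda_j\le y_j^2$, we have $\|G(y)\|\le2m(1+\|y\|_\infty^2)$.

Fix $z\in[-1,1]^m$. The function $t\mapsto G(tz)$ is a finite exponential sum with frequencies in $[-\sigma,\sigma]$, where $\sigma=2w/\sqrt M\le8\kappa d$. Therefore $G(tz)e^{\im\sigma t}/(t+\im)^2$ is holomorphic in the closed upper half-plane, tends to zero at infinity, and has norm at most $2m$ on the real axis. The maximum principle and complex conjugation give
\[ \|G(tz)\|\le2m(1+|t|)^2e^{\sigma|t|}\qquad\forall\ t\in\mathbb C. \]
Let $\varrho\ge14$ and $\kappa=1/(8\varrho)$. By Cauchy's estimate on $|t|=\varrho$, the homogeneous Taylor component of $G$ of degree $k$ has norm at most $8me^d\varrho^{2-k}$ on $[-1,1]^m$. The Taylor polynomial $P$ of degree $d$ hence satisfies
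\[ \|G-P\|\le784\,m\,e^d(7/\varrho)^{d-1}\le784\,m\big(e\sqrt{7/\varrho}\big)^d\quad\mbox{on }[-7,7]^m. \]
For $\varrho$ large in terms of $\delta$ this is at most $m\delta^d/201$. As $\|G\|\le100m$ on this cube, we may take $\Omega'=\|P\|^2$.
\end{proof}

We apply the lemma to two choices of $B$. Both are copositive by the theorem of Motzkin and Straus~\cite{MS}: if a graph with adjacency matrix $H$ has stability number at most $\alpha$, then $\alpha(I+H)-J$ is copositive.

\medskip

{\bf Small $\eps$.} A \emph{pseudo-expectation of level $d$} on a binary cube is a linear functional $\pE$ on the functions of degree at most $2d$ such that $\pE1=1$ and $\pE P^2\ge0$ whenever $\deg P\le d$. We use the following theorem of Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}. There are a positive integer $\beta$ and $c_0>0$ such that for every large $k$ there is a system of $\beta k$ linear equations modulo 2 in $k$ unknowns, with three unknowns per equation, which has two properties:
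\begin{itemize}
\item no assignment satisfies more than two thirds of the equations;
\item some pseudo-expectation of level at least $c_0k$ on $\{0,1\}^k$ gives the value 1 to the indicator function of each equation.
\end{itemize}

As in~\cite{FGLSS}, form a graph whose $m=4\beta k$ vertices are the pairs of an equation and a solution of this equation in its three unknowns. Join two vertices if their assignments conflict. The stability number is at most $\alpha=m/6$. Let $H$ be the adjacency matrix and put $B=(\alpha(I+H)-J)/(\alpha-1)$.

The indicator functions $z_1,\dots,z_m$ of the partial assignments have degree 3. Substituting them, we get a pseudo-expectation $\pE$ on $\{0,1\}^m$ of level $d\ge\max(2,c_1m)$, where $c_1>0$ is absolute. It satisfies $\pE z_jz_l=0$ on edges and $\pE\one^Tz=m/4$, and hence $\pE(\one^Tz)^2\ge m^2/16$. If $\eps m\le1$, then
\[ \pE\,q_{B+\eps J}(z)\le\frac1{\alpha-1}\Big(\frac{m^2}{24}-\frac56\cdot\frac{m^2}{16}\Big)\le-\frac m{16}. \]

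Let $1/n\le\eps\le\eps_1$, where $\eps_1$ is a small absolute constant. Take for $m$ the largest multiple of $4\beta$ not exceeding $1/(32\eps)$. Then $k$ is large, $m\ge1/(64\eps)$, and $M\ge16$. There is $t\in[0,2\pi]$ with $M\sin^2(t/\sqrt M)=16$. For binary $z$ we have
\[ \Omega(tz)=256\,q_{B+\eps J}(z)+16(1+\eps)(1-16/M)\,\one^Tz, \]
and hence $\pE\,\Omega(tz)\le-16m+8m=-8m$.

A character of the cube of degree at most $2d$ is a product of two characters of degree at most $d$. By the Cauchy--Schwarz inequality its pseudo-expectation lies in $[-1,1]$. It follows that $|\pE P|\le2^m\max|P|$ whenever $\deg P\le2d$. Take $\delta=4^{-1/c_1}$. The conclusion of Lemma~\ref{lem:lowdegree} would give $0\le\pE\,\Omega'(tz)\le-8m+m^22^{-m}$, which is false. Therefore
\[ \log s(n,\eps)>\kappa c_1m\sqrt M\ge\frac{\kappa c_1}2\sqrt{nm}\ge\frac{\kappa c_1}{16}\sqrt{n/\eps}. \]

{\bf Large $\eps$.} Let $\eps_1\le\eps\le\eps_0<1$. Alon~\cite{Alon} constructed, for infinitely many $m$, regular triangle-free graphs on $m$ vertices with degree $k$ of order $m^{2/3}$ and least eigenvalue $-\mu$, $\mu=O(m^{1/3})$. Fix one with $(1+\eps_0)\mu<(1-\eps_0)k$, and let $H$ be its adjacency matrix. The complementary graph has stability number 2, so $B=J-2H$ is copositive. The matrix $H+\mu I$ is positive semi-definite and nonnegative, and
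\[ \langle B+\eps J,H+\mu I\rangle=m\big((1+\eps)\mu-(1-\eps)k\big)<0. \]
Thus $B+\eps J\notin\cK_m^{(0)}$, which means that $q_{B+\eps J}(y_1^2,\dots,y_m^2)$ is not a sum of squares~\cite{Parrilo}. Then neither is
\[ \Omega_\infty(y)=q_{B+\eps J}(y_1^2,\dots,y_m^2)+(1+\eps)\|y\|^2, \]
of which it is the leading form.

The sums of squares of quadratic polynomials form a closed cone. The uniform distance on $[-7,7]^m$ from $\Omega_\infty$ to this cone is hence at least some $\delta_0>0$, for all $\eps\in[\eps_1,\eps_0]$. Moreover, $\Omega\to\Omega_\infty$ as $M\to\infty$, uniformly on the cube and in $\eps$. Lemma~\ref{lem:lowdegree} with $d=2$ and $m^2\delta^2<\delta_0/2$ now gives $\log s(n,\eps)>2\kappa\sqrt M$ for all large $n$. Here $m$ and $\kappa$ depend only on $\eps_0$. The finitely many remaining $n$ are covered by the bound $s(n,\eps)\ge2$.

The two cases combine to the first half of \eqref{main}.

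\begin{theorem}\label{th:lower}
For every $\eps_0\in(0,1)$ there is $c>0$ such that $s(n,\eps)\ge\exp(c\sqrt{n/\eps})$ whenever $1/n\le\eps\le\eps_0$. \qed
\end{theorem}

\section{Continuation to complex exponents}\label{sec:complex}

In this section we define the set $E$ for the upper bound and study the dual cone of $\Sigma(E)$.

The plan is as follows. The matrix $xx^T$ is obtained by summing the nonnegative symmetric tensor
\begin{equation}\label{model}
\frac{x_{j_1}\cdots x_{j_r}}{(\one^Tx)^{r-2}}=\frac1{(r-3)!}\int_0^\infty(tx_{j_1})\cdots(tx_{j_r})\,e^{-t\one^Tx}\,\frac{dt}{t^3}
\end{equation}
over all but two indices. Every matrix with such a representation has a nonnegative product with $A+J/(r-1)$, for $A$ copositive with unit diagonal. We shall imitate \eqref{model} with the evaluation at $x$ replaced by an arbitrary element of the dual cone. The Mellin transform expresses such integrals through monomials with complex exponents. We give a meaning to these monomials here, and to the integrals in Section~\ref{sec:scale}. In Section~\ref{sec:upper} we replace the exponential factor by a combination of functions of few variables.

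Fix integers $3\le w\le K\le n^2$, with $K$ larger than a suitable absolute constant. From now on all constants implied by $O(\cdot)$ are absolute. Put
\[ \gamma=\frac1{8w},\qquad h=\frac\gamma K,\qquad Q=\frac{8K^5}{\gamma^3},\qquad\nu=\lceil e^{8K}\rceil,\qquad\cG=\{a\in\Delta\cap Q^{-1}\mathbb Z^n\mid|\Supp a|\le w\}. \]
Let $E$ be the set of points of $(2Q\nu)^{-1}\mathbb Z^n$ which lie on a segment with end-points in $\cG$. This set is invariant under permutations of the coordinates, and
\begin{equation}\label{sizeE}
|E|\le|\cG|^2(2Q\nu+1)\le n^{O(w)}e^{8K}.
\end{equation}

Let $f:E+E\to\mathbb R$ be such that the matrix $(f(a+b))_{a,b\in E}$ is positive definite. Put $X_{jk}=f(e_j+e_k)$ and normalize $f$ by $\max_jX_{jj}=1$. Choose a basis $(v_a)_{a\in E}$ of $\mathbb R^{|E|}$ with $v_a^Tv_b=f(a+b)$. For complex vectors, $u^Tv$ denotes the bilinear product and $\|u\|$ the Hermitian norm.

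\begin{lemma}\label{lem:operators}
We have $\|v_a\|\le1$ for all $a\in E$. Further, there are real symmetric matrices $T_\xi$, indexed by the $\xi\in\mathbb Q^n$ with $\one^T\xi=0$, such that $T_{\lambda\xi}=\lambda T_\xi$ for rational $\lambda$, and such that for $a,a+\xi\in\cG$
\[ e^{zT_\xi}v_a=v_{a+z\xi}\quad\big(z=0,\tfrac1\nu,\tfrac2\nu,\dots,1\big),\qquad\|e^{zT_\xi}v_a\|\le1\quad(0\le\Rea z\le1). \]
\end{lemma}

\begin{proof}
Every $a\in E$ other than a unit vector is the midpoint of two distinct points $b,b'\in E$, as in the mediated sets of~\cite{Reznick}. For $a\in\cG$ take $a\pm(e_j-e_k)/Q$ with distinct $j,k\in\Supp a$, and otherwise take the neighbours of $a$ on its segment. Then $\|v_a\|^2=v_b^Tv_{b'}\le\|v_b\|\|v_{b'}\|$. A vertex of the convex hull of the maximizers of $\|v_a\|$ must therefore be a unit vector. This proves the first claim.

From each pair $\pm d$ of primitive integer vectors with $\one^Td=0$ choose one, and put $u=d/(Q\nu)$. Let $V$ be the span of those $v_a$ for which $a+u/2,a+u\in E$. Define a linear map on $V$ by $v_a\mapsto v_{a+u}$. Its compression to $V$ is symmetric and positive definite, because $v_b^Tv_{a+u}=v_{b+u/2}^Tv_{a+u/2}$. The map hence extends to a symmetric positive definite matrix $P$, by taking a large multiple of the identity as the diagonal block on $V^\perp$. Put $T_{\lambda d}=\lambda Q\nu\log P$.

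If $a,a+\xi\in\cG$, then $\xi=kd/Q$ for some chosen $d$ and some integer $k$. All points of $a+\frac12\mathbb Zu$ between $a$ and $a+\xi$ lie in $E$. Thus $e^{(l/\nu)T_\xi}v_a=P^{kl}v_a=v_{a+l\xi/\nu}$ for $l=0,\dots,\nu$. Finally, $\|e^{zT_\xi}v_a\|^2$ is a convex function of $\Rea z$ alone, and is at most 1 at $z=0$ and $z=1$.
\end{proof}

The matrices $T_\xi$ need not commute. We shall see that the vectors $e^{\im T_\xi}v_a$ nevertheless behave like the monomials $x^{a+\im\xi}$. The tool is a standard estimate with Blaschke products.

\begin{lemma}\label{lem:blaschke}
Let $\Psi$ be an entire function with $|\Psi|\le2$ on the strip $0\le\Rea z\le1$. Let $t_1,\dots,t_m\in[\frac16,\frac56]$ have mutual distances at least $\kappa\in(0,1]$, and let $|\Psi(t_l)|\le\tau$ for all $l$. Then for $z=x+\im y$, $0<x<1$,
\[ |\Psi(z)|\le2\exp\Big(-\frac m4e^{-\pi|y|}\sin\pi x\Big)+m\kappa^{-m}\tau. \]
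\end{lemma}

\begin{proof}
The pseudo-hyperbolic distance in the strip from $z$ to a real point $t$ is $\varrho(z,t)=|\sin\frac\pi2(z-t)|/|\sin\frac\pi2(z+t)|$. We have $\varrho(t_k,t_l)\ge\kappa$ for $k\ne l$, and
\[ 1-\varrho(z,t_l)^2=\frac{\sin\pi x\,\sin\pi t_l}{\sin^2\frac\pi2(x+t_l)+\sinh^2\frac\pi2y}\ge\frac12e^{-\pi|y|}\sin\pi x. \]
We may assume that $z$ is none of the $t_l$. Map the strip conformally onto the unit disc so that $z$ goes to $0$. Let $\zeta_l$ be the image of $t_l$, and let $B$ be the Blaschke product with zeros $\zeta_l$. Integrating $\Psi/(\zeta B)$ over circles whose radii tend to 1, we get
\[ \Big|\frac{\Psi(z)}{B(0)}+\sum_l\frac{\Psi(t_l)}{\zeta_lB'(\zeta_l)}\Big|\le2. \]
The claim follows from $|B(0)|=\prod_l\varrho(z,t_l)$, $|B(0)/\zeta_l|\le1$, and $|B'(\zeta_l)|\ge\kappa^{m-1}$.
\end{proof}

For an index set $S$ let $\Xi_S=\{\xi\in h\mathbb Z^n\mid\Supp\xi\subset S,\ \one^T\xi=0\}$. For $p\in2\cG$ put
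\[ F(p,\xi)=v_{p/2}^T\,e^{\im T_\xi}\,v_{p/2}. \]
Then $|F|\le1$ and $F(p,-\xi)=\overline{F(p,\xi)}$.

\begin{lemma}\label{lem:complex}
Let $a,b\in\Delta\cap\gamma\mathbb Z^n$ with $|\Supp(a+b)|\le w$, and let $\xi\in\Xi_{\Supp a}$, $\eta\in\Xi_{\Supp b}$. Then
\[ \big|(e^{\im T_\xi}v_a)^T(e^{\im T_\eta}v_b)-F(a+b,\xi+\eta)\big|\le2\exp\frac{\|\xi\|_1+\|\eta\|_1-K}4. \]
\end{lemma}

\begin{proof}
The left-hand side is at most 2, so we may assume $\|\xi\|_1+\|\eta\|_1\le K$. Put
\[ a(\zeta)=a+\frac\zeta K\big(|\xi|-\|\xi\|_1a\big),\quad b(\zeta)=b+\frac\zeta K\big(|\eta|-\|\eta\|_1b\big),\quad c(\zeta)=\frac{a(\zeta)+b(\zeta)}2. \]
These points lie in $\Delta$ for $-\gamma\le\zeta\le1$, because the non-zero entries of $a,b$ are at least $\gamma$. By the choice of $Q$ they lie in $\cG$ for $\zeta=-\gamma,0,1$ and for the nodes $\zeta_l=\frac12+\frac l{4K^3}$, $l=1,\dots,K^3$. Let $V_a(\zeta)=e^{\zeta T_{a(1)-a(0)}}v_{a(0)}$, and define $V_b,V_c$ likewise. By Lemma~\ref{lem:operators} the entire function
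\[ \Psi(\zeta)=\big(e^{\im T_\xi}V_a(\zeta)\big)^T\big(e^{\im T_\eta}V_b(\zeta)\big)-V_c(\zeta)^Te^{\im T_{\xi+\eta}}V_c(\zeta) \]
is bounded by 2 for $-\gamma\le\Rea\zeta\le1$. We have to estimate $\Psi(0)$.

We first estimate $\Psi$ at a node $\zeta_l$. Let $a',b',c'$ be the three points at this node. We have $\Psi(\zeta_l)=\Psi_l(\im)$, where
\[ \Psi_l(z)=(e^{zT_\xi}v_{a'})^T(e^{zT_\eta}v_{b'})-v_{c'}^Te^{zT_{\xi+\eta}}v_{c'}. \]
Since $a'\ge|\xi|/(2K)$ and $b'\ge|\eta|/(2K)$, the points $a'\pm\frac\xi{4K}$, $b'\pm\frac\eta{4K}$, $c'\pm\frac{\xi+\eta}{4K}$ lie in $\cG$. Hence $|\Psi_l|\le2$ on the strip $|\Rea z|\le\frac1{4K}$. At the integer multiples of $\frac1{4K\nu}$ in this strip both terms of $\Psi_l$ equal $f(a'+b'+z(\xi+\eta))$, and $\Psi_l$ vanishes. We rescale the strip to width 1 and apply Lemma~\ref{lem:blaschke} with $\nu$ of these zeros. This gives
\[ |\Psi(\zeta_l)|\le2\exp\big(-\tfrac14\nu e^{-2\pi K}\big)\le\exp(-e^K). \]

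Now apply Lemma~\ref{lem:blaschke} to $\Psi$, in the variable $(\zeta+\gamma)/(1+\gamma)$. We obtain
\[ |\Psi(0)|\le2e^{-K^3\gamma/4}+K^3(8K^3)^{K^3}\exp(-e^K). \]
Since $\gamma\ge1/(8K)$ and $K$ is large, this is at most $e^{-K}$.
\end{proof}

\section{Integration over the scale}\label{sec:scale}

In this section we build from $f$ a functional $\Lambda$ which plays the role of $\Phi\mapsto\int_0^\infty\Phi(tx)t^{-3}dt$, and we establish the three properties needed later.

We call a quantity \emph{negligible} if its modulus is at most $n^{O(w)}e^{-K/4}$, and write $\approx$ for equality up to a negligible error. A linear combination of negligible quantities is negligible if the moduli of its coefficients sum to $n^{O(w)}$.

We shall use the bound $h\sum_{\theta\in h\mathbb Z}e^{-|\theta|/2}\le5$ and the following form of the trapezoidal rule. If $G$ is holomorphic and $|G(z)|\le Be^{-|\Ima z|/2}$ on the strip $|\Rea z-x|\le\gamma$, then
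\begin{equation}\label{trapezoid}
\Big|h\sum_{\theta\in h\mathbb Z}G(x+\im\theta)-\int_{\mathbb R}G(x+\im\theta)\,d\theta\Big|\le Be^{-K}.
\end{equation}
Indeed, by Poisson summation the difference is $\sum_{k\ne0}\int G(x+\im\theta)e^{2\pi\im k\theta/h}d\theta$. Moving the line of integration to a boundary of the strip bounds the $k$-th term by $4Be^{-2\pi|k|K}$.

A \emph{factor} of order $o=\alpha+\beta>0$ is a function
\[ \phi(y)=y^\alpha(1-e^{-y})^\beta e^{-\mu y},\qquad\alpha,\beta,\mu\in\{0,\tfrac12,1,\dots\},\quad\mu>0\mbox{ if }\alpha>0. \]
A \emph{product} with support $S$ is a function $\Phi(y)=\prod_{j\in S}\phi_j(y_j)$ with factors $\phi_j$ of orders $o_j$, such that both $|S|$ and the order $o(\Phi)=\sum_jo_j$ are at most $w$.

A factor of order $o\le w$ is holomorphic and bounded by $(2w)^o\min(1,|y|^o)$ on the sector $|\arg y|\le1$. Its Mellin transform
\[ \hat\phi(z)=\frac1{2\pi}\int_0^\infty\phi(y)y^{-z-1}dy \]
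is holomorphic for $0<\Rea z<o$. Turning the ray of integration to a boundary of the sector, we find
\begin{equation}\label{decay}
|\hat\phi(z)|\le n^{O(o)}e^{-|\Ima z|},\qquad\gamma\le\Rea z\le o-\gamma.
\end{equation}
Put $\hat\Phi(z)=\prod_{j\in S}\hat\phi_j(z_j)$.

For $k=1,2$ we call $p\in4\gamma\mathbb Z^n$ \emph{$k$-admissible} for $\Phi$ if $\Supp p=S$, $\one^Tp=k$, and $0<p_j<o_j$ for $j\in S$. Such $p$ exists if $o(\Phi)\ge k+\frac12$, because $o_j\in4\gamma\mathbb Z$ and $4\gamma|S|\le\frac12$. For 2-admissible $p$ define
\[ \Lambda_p(\Phi)=2\pi h^{|S|-1}\sum_{\xi\in\Xi_S}\hat\Phi(p+\im\xi)\,F(p,\xi). \]
This number is real, since the terms at $\pm\xi$ are conjugate. By \eqref{decay},
\begin{equation}\label{crude}
|\Lambda_p(\Phi)|\le n^{O(o(\Phi))}.
\end{equation}

\begin{lemma}\label{lem:shift}
If $p,p'$ are 2-admissible for $\Phi$, then $\Lambda_p(\Phi)\approx\Lambda_{p'}(\Phi)$.
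\end{lemma}

\begin{proof}
One can pass from $p$ to $p'$ through 2-admissible vectors in at most $4w$ steps of the form $4\gamma d$, $d=e_j-e_k$. It suffices to treat one step. Write $p=2a-2\gamma d$ and $p'=2a+2\gamma d$. Then $a\in\Delta\cap\gamma\mathbb Z^n$ has support $S$, and $a_j,a_k\ge3\gamma$.

The elements of $\Xi_S$ are uniquely of the form $\xi+\theta d$ with $\xi\in\Xi_{S\setminus\{j\}}$ and $\theta\in h\mathbb Z$. Here $\xi$ is determined by its $|S|-2$ entries $\xi_l$, $l\in S\setminus\{j,k\}$. Let $\|\xi\|'$ be the sum of their moduli. The function
\[ G_\xi(z)=\hat\Phi(2a+\im\xi+zd)\cdot(e^{\im T_\xi}v_a)^T(e^{zT_d}v_a) \]
is holomorphic on $|\Rea z|\le3\gamma$. By \eqref{decay} and Lemma~\ref{lem:operators} it is bounded there by $n^{O(w)}e^{-\|\xi\|'-|\Ima z|}$.

For $z=\pm2\gamma+\im\theta$, $\theta\in h\mathbb Z$, we have $e^{zT_d}v_a=e^{\im T_{\theta d}}v_{a\pm2\gamma d}$. By Lemma~\ref{lem:complex} the bilinear product in $G_\xi$ then differs from $F(2a\pm2\gamma d,\xi+\theta d)$ by at most $2e^{(\|\xi\|'+|\theta|)/2-K/4}$. Summing these errors and applying \eqref{trapezoid}, we get
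\[ \Lambda_p(\Phi)\approx2\pi h^{|S|-2}\sum_\xi\int_{\mathbb R}G_\xi(-2\gamma+\im\theta)\,d\theta, \]
and the same for $p'$ with $+2\gamma$. The two integrals agree by Cauchy's theorem.
\end{proof}

For each product $\Phi$ of order at least 3 we fix a 2-admissible $p$ and put $\Lambda(\Phi)=\Lambda_p(\Phi)$.

\begin{lemma}\label{lem:gram}
Consider a finite family of products of order at least $\frac32$ whose supports contain a common index $k$. Suppose that $\Phi\Psi$ is a product for all members $\Phi,\Psi$ of the family. Then the matrix $(\Lambda(\Phi\Psi))$ agrees with a Hermitian positive semi-definite matrix up to negligible errors in the entries.
\end{lemma}

\begin{proof}
For each member $\Phi$, with support $S$, fix a 1-admissible vector $a$. For $\omega\in h\mathbb Z$ put
\[ W_\omega(\Phi)=h^{|S|}\sum_\xi\hat\Phi(a+\im\xi)\,e^{\im T_{\xi-\omega e_k}}v_a, \]
where the sum is over $\xi\in h\mathbb Z^n$ with $\Supp\xi\subset S$ and $\one^T\xi=\omega$. Since $W_{-\omega}=\overline{W_\omega}$, the numbers
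\[ [\Phi,\Psi]=\frac{2\pi}h\sum_\omega W_\omega(\Phi)^TW_{-\omega}(\Psi) \]
form a positive semi-definite matrix. All sums converge absolutely by \eqref{decay}.

Let $\Psi=\prod_{j\in S'}\psi_j$ have the 1-admissible vector $b$. By Lemma~\ref{lem:complex} the product $(e^{\im T_{\xi-\omega e_k}}v_a)^T(e^{\im T_{\eta+\omega e_k}}v_b)$ in the expansion of $[\Phi,\Psi]$ differs from $F(a+b,\xi+\eta)$ by at most $2e^{(\|\xi\|_1+\|\eta\|_1)/2-K/4}$. In view of \eqref{decay},
\[ [\Phi,\Psi]\approx2\pi h^{|S\cup S'|-1}\sum_{\zeta\in\Xi_{S\cup S'}}F(a+b,\zeta)\cdot h^{|S\cap S'|}\sum_{\xi+\eta=\zeta}\hat\Phi(a+\im\xi)\hat\Psi(b+\im\eta). \]
The inner sum splits into a product over the indices. An index in only one of the supports contributes the Mellin transform of its factor. An index $j\in S\cap S'$ contributes
\[ h\sum_{\theta\in h\mathbb Z}\hat\phi_j(a_j+\im\theta)\,\hat\psi_j(b_j+\im\zeta_j-\im\theta). \]
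By the convolution formula the corresponding integral is $\widehat{\phi_j\psi_j}(a_j+b_j+\im\zeta_j)$.

Let $o$ be the order of $\phi_j\psi_j$. We have $|\theta|+|\zeta_j-\theta|\ge(|\theta|+|\zeta_j|)/2$. By \eqref{decay} both the sum and the integral are therefore bounded by $n^{O(o)}e^{-|\zeta_j|/2}$, and by \eqref{trapezoid} they differ by at most $n^{O(o)}e^{-|\zeta_j|/2-K}$. Replacing the sums by the integrals one index at a time gives $[\Phi,\Psi]\approx\Lambda_{a+b}(\Phi\Psi)$. As $a+b$ is 2-admissible for $\Phi\Psi$, Lemma~\ref{lem:shift} completes the proof.
\end{proof}

We call a product \emph{basic} if each of its factors is $1-e^{-y}$ or $y^\alpha e^{-y}$ with a positive integer $\alpha$. The basic products are linearly independent. We extend $\Lambda$ linearly to the span of those of order at least 3. Let
\[ \cD=2-\sum_jy_j\partial_j,\qquad\Phi_{jk}(y)=y_jy_k\prod_{l\in\{j,k\}}e^{-y_l}. \]

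\begin{lemma}\label{lem:euler}
If $\Phi$ is a basic product with $3\le o(\Phi)<w$, then $\Lambda(\cD\Phi)\approx0$. Moreover, $\Lambda(\cD\Phi_{jk})\approx X_{jk}$ for all $j,k$.
\end{lemma}

\begin{proof}
The operator $y\frac d{dy}$ sends $1-e^{-y}$ to $ye^{-y}$, and $y^\alpha e^{-y}$ to $(\alpha y^\alpha-y^{\alpha+1})e^{-y}$. Hence $\cD\Phi$ is a combination of basic products with the same support as $\Phi$, and a vector $p$ which is 2-admissible for $\Phi$ is so for all of them. By Lemma~\ref{lem:shift} we may evaluate each of them by $\Lambda_p$. The Mellin transform of $\cD\Phi$ is $(2-\one^Tz)\hat\Phi(z)$, and it vanishes on $p+\im\,\Xi_S$. This proves the first claim.

The Mellin transform of $y^\alpha e^{-y}$ is $\Gamma(\alpha-z)/(2\pi)$. For $j=k$ we have $\cD\Phi_{jj}=y_j^3e^{-y_j}$, on which $\Lambda$ takes the value $\Gamma(1)F(2e_j,0)=X_{jj}$.

For $j\ne k$ we have $\cD\Phi_{jk}=y_j\Phi_{jk}+y_k\Phi_{jk}$. Put $c=(e_j+e_k)/2$, $d=e_j-e_k$, and $H(z)=v_c^Te^{zT_d}v_c$. By Lemma~\ref{lem:operators} we have $|H|\le1$ for $|\Rea z|\le1$, and $F(2c\pm d/2,\theta d)=H(\pm\frac12+\im\theta)$. The vectors $2c\pm d/2$ are 2-admissible for the two summands, respectively. By the reflection formula the Mellin transforms of the summands at $2c+zd$ are $\pm1/(4\pi\sin\pi z)$. With $G(z)=H(z)/(2\sin\pi z)$ we obtain from Lemma~\ref{lem:shift} and \eqref{trapezoid} that
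\[ \Lambda(\cD\Phi_{jk})\approx\int_{\mathbb R}\Big(G(\tfrac12+\im\theta)-G(-\tfrac12+\im\theta)\Big)d\theta. \]
By the residue theorem this equals $H(0)=X_{jk}$.
\end{proof}

\section{Upper bound on the size}\label{sec:upper}

In this section we use $\Lambda$ to construct the analogue of the tensor \eqref{model}, and we fix the parameters $w$ and $K$.

Let $1/n\le\eps\le1$, and put $r=\lceil4/\eps\rceil+1$ and $\delta=1/r$. Then $5\le r\le4n+1$. Let $w=r+2\ell+2$, where the positive integer $\ell$ will be chosen below. For $y\in\mathbb R_+^n$ let $b_1,\dots,b_n\in\{0,1\}$ be independent random variables with means $u_j=1-e^{-y_j}$. Let $\bj=(j_1,\dots,j_m)$, $2\le m\le r$, be a sequence of indices, and let $S$ be the set of its entries. For a univariate polynomial $g$ of degree at most $2\ell$ define
\[ \Pi_\bj[g](y)=y_{j_1}\cdots y_{j_m}\cdot\prod_{j\in S}\big((1-\delta)e^{-y_j}\big)\cdot\mathbb E\,g\Big(\sum_{j\notin S}b_j\Big). \]
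This function does not depend on the ordering of $\bj$. With the forward difference $\nabla g(z)=g(z+1)-g(z)$, Newton's formula gives
\begin{equation}\label{newton}
\Pi_\bj[g]=\Pi_\bj[1]\sum_{R\cap S=\emptyset,\ |R|\le2\ell}(\nabla^{|R|}g)(0)\prod_{j\in R}u_j.
\end{equation}
This is a combination of basic products with orders between $m$ and $w-2$. If $|g|\le2$ on $[0,n]$, then the moduli of the coefficients sum to $n^{O(w)}$.

\begin{lemma}\label{lem:positive}
If $m\ge3$ and $0\le g\le2$ on $[0,n]$, then $\Lambda(\Pi_\bj[g])\ge-n^{O(w)}e^{-K/4}$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Szego} we have $g(z)=g_0(z)^2+z(n-z)g_1(z)^2$ with $\deg g_0\le\ell$ and $\deg g_1\le\ell-1$. Put $z=\sum_{j\notin S}b_j$, and replace $b_j$ by $0$ for $j\in S$. On the binary cube $z(n-z)=\sum_{j,k}(b_j(1-b_k))^2$. Thus $g(z)$ is a sum of at most $n^2+1$ squares of multilinear polynomials $P$ of degree at most $\ell+1$ in the $b_j$, $j\notin S$. Each $P$ is bounded by 2 on the cube, so by M\"obius inversion its coefficients are bounded by $2^{\ell+2}$.

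By \eqref{bernoulli}, $\Pi_\bj[g]$ is the sum of the squares of the $n^{O(w)}$ functions
\[ \sqrt{\Pi_\bj[1]}\cdot\partial_RP(u)\prod_{j\in R}\sqrt{u_j(1-u_j)},\qquad R\cap S=\emptyset,\ |R|\le\ell+1. \]
Each of them has the form $\sum_\Phi c_\Phi\Phi$, where $\sum|c_\Phi|\le n^{O(w)}$ and $\Phi$ runs through a family as in Lemma~\ref{lem:gram}. Hence $\sum_{\Phi,\Psi}c_\Phi c_\Psi\Lambda(\Phi\Psi)$ is nonnegative up to a negligible error.

It remains to show that these expressions add up to $\Lambda(\Pi_\bj[g])$, up to a negligible error. We have two expansions of $\Pi_\bj[g]$ into products, namely \eqref{newton} and the one into the $\Phi\Psi$. Every factor vanishes at zero. By setting variables to zero and using induction on the support, we see that the terms with a given support $S'$ have the same sum in both expansions. In all these terms the factors on $S$ are the same, and the factors on $S'\setminus S$ have order at least 1. The terms therefore have a common 2-admissible vector $p$. By linearity of the Mellin transform, term-wise application of $\Lambda_p$ gives the same value for both sums. Lemma~\ref{lem:shift} now yields the claim.
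\end{proof}

Put $\rho(z)=(g(z+1)-\delta g(z))/(1-\delta)$, so that $\nabla g=(1-\delta)(\rho-g)$. Denote by $\bj k$ the sequence $\bj$ with $k$ appended. For $m<r$ we have
\begin{equation}\label{ladder}
\cD\Pi_\bj[g]=(2-m)\,\Pi_\bj[g]+\sum_{k=1}^n\Pi_{\bj k}[g]-\sum_{k\notin S}\Pi_{\bj k}[\rho].
\end{equation}
Indeed, if $k$ occurs $\alpha\ge1$ times in $\bj$, then $y_k\partial_k\Pi_\bj[g]=\alpha\Pi_\bj[g]-\Pi_{\bj k}[g]$. If $k\notin S$, then $y_k\partial_k\Pi_\bj[g]=(1-\delta)^{-1}\Pi_{\bj k}[\nabla g]=\Pi_{\bj k}[\rho-g]$.

The last sum in \eqref{ladder} would vanish for $g(z)=\delta^z$, so we take $g$ close to this function. By \cite[Theorem 4.1]{SaV}, $e^{-t}$ can be approximated on $[0,b]$ within $\tau\in(0,\frac12]$ by a polynomial of degree $O\big(\sqrt{\max(b,\log\frac1\tau)\log\frac1\tau}\big)$. Let $\tau=n^{-C_1r}$, with a large absolute constant $C_1$. We apply this result with $b=(n+1)\log r$ and error $\tau/2$, and add $\tau/2$ to the approximant. This gives a polynomial $g$ of degree at most $2\ell$, where
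\[ \ell=O(\sqrt{nr}\log n),\qquad0\le g(z)-\delta^z\le\tau\quad\forall\ z\in[0,n+1]. \]
Then $|\rho|\le3\tau$ on $[0,n]$. Lemma~\ref{lem:positive}, applied to $3\tau\pm\rho$, and the bound \eqref{crude}, applied to $\Pi_\bj[1]$, show that
\begin{equation}\label{remainder}
|\Lambda(\Pi_\bj[\rho])|\le\tau n^{O(r)}+n^{O(w)}e^{-K/4},\qquad3\le m\le r.
\end{equation}

Define
\[ Y_{jk}=g(0)(1-\delta)^{|\{j,k\}|}X_{jk},\qquad Y_\bj=\frac{\Lambda(\Pi_\bj[g])}{(m-3)!}\quad(3\le m\le r). \]
By \eqref{newton} and Lemma~\ref{lem:euler} we have $\Lambda(\cD\Pi_\bj[g])\approx0$ for $m\ge3$, and $\Lambda(\cD\Pi_\bj[g])\approx Y_\bj$ for $m=2$. We apply $\Lambda$ to \eqref{ladder}, divide by $(m-2)!$, and use \eqref{remainder}. Together with Lemma~\ref{lem:positive} this yields
\begin{equation}\label{marginals}
\Big|Y_\bj-\sum_kY_{\bj k}\Big|\le\tau'\quad(2\le m<r),\qquad Y_\bj\ge-\tau'\quad(m=r),
\end{equation}
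where $\tau'=\tau n^{O(r)}+n^{O(w)}e^{-K/4}$. The constants in these two exponents do not depend on $C_1$ or $K$. We may therefore choose first $C_1$, and then $K=\lceil C_2w\log n\rceil$ with a large absolute constant $C_2$, so that $\tau'\le n^{-3r}$. Since $K=O(n\log^2n)$, the requirements on $K$ in Section~\ref{sec:complex} are met for all $n$ from some absolute constant $n_0$ on. Assume for the moment that $n\ge n_0$.

Let $Z_{jk}$ be the sum of $\max(Y_\bj,0)$ over all sequences $\bj$ of length $r$ which start with $j,k$. By \eqref{marginals}, $|Z_{jk}-Y_{jk}|\le rn^{r-2}\tau'$.

Let now $A$ be copositive with unit diagonal. We claim that
\begin{equation}\label{goal}
\langle A+\eps J,X\rangle\ge0.
\end{equation}
The entries $X_{jk}=\|v_{(e_j+e_k)/2}\|^2$ are nonnegative. An entry $A_{jk}>1$ can be lowered to 1 without losing copositivity (cf.~\cite{HP}), because the new form is affine in the direction $e_j-e_k$ and is unchanged where $x_jx_k=0$. We may hence assume that all entries of $A$ lie in $[-1,1]$.

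Put $t=1/(r-1)$. As $Y_\bj$ is symmetric in its indices, summation over the sequences of length $r$ gives
\[ 0\le\sum_\bj\max(Y_\bj,0)\,q_A(e_{j_1}+\dots+e_{j_r})=r(r-1)\langle A+tJ,Z\rangle. \]
This is the dual form of the estimate from~\cite{BdK} quoted in the introduction. For the matrix $Y=(Y_{jk})$ it follows that $\langle A+tJ,Y\rangle\ge-2rn^{-2r}$. We have $Y=g(0)(1-\delta)^2(X+tX')$, where $X'$ is the diagonal part of $X$, and $g(0)(1-\delta)^2\ge\frac12$. Consequently
\[ \langle A+3tJ,X\rangle\ge\langle A+tJ,X+tX'\rangle\ge-4rn^{-2r}\ge-t. \]
Since $\langle J,X\rangle\ge1$ and $4t\le\eps$, this proves \eqref{goal}.

Suppose that $q_{A+\eps J}\notin\Sigma(E)$. This cone is closed, so there is a function $f$ on $E+E$ with $(f(a+b))_{a,b\in E}\succeq0$ which violates \eqref{goal}. After adding a small multiple of $p\mapsto\int_{[1,2]^n}x^pdx$ and normalizing, $f$ still violates \eqref{goal} and satisfies the assumptions of Section~\ref{sec:complex}. This is a contradiction. Hence $A+\eps J\in\cK(E)$, and by Lemma~\ref{lem:basic} all its scalings lie in $\cK(E)$ as well. By \eqref{sizeE},
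\[ \log|E|=O(w\log n)=O\big(\sqrt{n/\eps}\,\log^2n\big). \]

For $n<n_0$ we take the set constructed for $n_0$ and the same $\eps$, whose cardinality is bounded by an absolute constant. We retain the exponents supported in $\{1,\dots,n\}$. A certificate for $A+\eps J$ is obtained by extending $A$ with an identity block and then setting the additional variables to zero. This establishes the second half of \eqref{main}.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ with the following property. For all $n\ge2$ and $1/n\le\eps\le1$ there is a set $E\subset\Delta\cap\mathbb Q^n$ with
\[ |E|\le\exp\big(C\sqrt{n/\eps}\,\log^2n\big) \]
such that the cone $\cK(E)\subset\copos n$ is invariant under all scalings and permutations, and contains $A+\eps J$ for every copositive $A$ with unit diagonal. In particular, $s(n,\eps)\le\exp(C\sqrt{n/\eps}\,\log^2n)$. \qed
\end{theorem}

\end{document}
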